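# A Short Proof of the Block Unconstrained β-Order Variational Principle for Extreme Eigenpairs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the block unconstrained β-order model of Jiang, Cui and Dai for the $r$ smallest eigenpairs of a real symmetric matrix, with order $\beta>2$ and scaling $\theta>0$. Their main theorem says that a rank-$r$ stationary point exists exactly when the shift $\mu$ exceeds the $r$-th smallest eigenvalue, and in that case it gives the global minimizers and the minimum. We derive the whole theorem from one QR factorization, the Cauchy–Schwarz inequality and a minimization in one variable. Multiple eigenvalues need no separate treatment. Under the same condition on the shift, we also give a brief proof of their theorem on saddle points.

**Key words:** *extreme eigenpairs, variational principles, unconstrained optimization, QR factorization*

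**Mathematics Subject Classification:** *15A18, 15A42, 65F15, 90C26*

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\le\cdots\le\lambda_n$, and let $1\le r\le n$. The $r$ smallest eigenpairs of $A$ are classically obtained by minimizing $\mathrm{tr}(X^{\mathrm T}AX)$ subject to $X^{\mathrm T}X=I_r$; see Fan [5]. For $r=1$, Auchmuty [1] introduced variational principles that have no constraint. Jiang, Cui and Dai [7] extended them to the block β-order model

$$\min_{X\in\mathbb R^{n\times r}}\ P(X)=\frac{\theta}{\beta}\|X^{\mathrm T}X\|_{\mathrm F}^{\beta/2}+\frac12\mathrm{tr}\big(X^{\mathrm T}(A-\mu I_n)X\big),\qquad \beta>2,\ \theta>0. \tag{1.1}$$

Their main result [7, Theorem 2.2] states that (1.1) has a rank-$r$ stationary point if and only if $\mu>\lambda_r$, and that the global minimizers are then built from the $r$ smallest eigenpairs. For $\beta=4$, closely related models were studied by Wen *et al.* [10] and Liu *et al.* [9].

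Two routes to results of this kind are known to us. The first is that of [7]. One classifies all stationary points by the singular value decomposition, evaluates the objective at each, and compares the values. One must also know that the minimum is attained. Critical point arguments likewise appear in the recent proofs of the Eckart–Young theorem by Xu *et al.* [12] and by Josz and Ouyang [8].

The second route goes through low-rank approximation. When $\|X^{\mathrm T}X\|_{\mathrm F}$ is fixed, minimizing $P$ amounts to minimizing $\|XX^{\mathrm T}-(\mu I_n-A)\|_{\mathrm F}$, a problem of Eckart–Young type [4]. This is brief only because the work is left to a matrix inequality, such as von Neumann's trace inequality [2, §3.1.3] or Fan's principle. To identify *all* minimizers, one needs the equality case of that inequality as well; see [3, Appendix A.2].

Our proof takes neither route. The objective is unchanged when $X$ is multiplied on the right by an orthogonal matrix. Both routes spend this freedom on making the columns of $X$ orthogonal to one another. We spend it on making $X$ *lower triangular in an eigenbasis of $A$*. The $j$-th column then has Rayleigh quotient at least $\lambda_j$, so each column is paired with its eigenvalue from the start. Orthogonality of the columns of a minimizer comes out afterwards, as the equality case of the Cauchy–Schwarz inequality.

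Choosing vectors adapted to a chain of eigenspaces is an old device, which underlies the Courant–Fischer theorem and Wielandt's extremum principle [11]. Gao *et al.* [6] remove the same orthogonal freedom for algorithmic purposes, by triangularizing the gradient. We know of no earlier proof of the present theorem by a triangular form of $X$.

The main theorem is proved in §2.1. Saddle points are treated in §2.2 and a more general model in §2.3. The last section compares the proof with the earlier ones.

**Notations:** We fix a decomposition $A=Q\,\mathrm{Diag}(\lambda_1,\ldots,\lambda_n)Q^{\mathrm T}$ with $Q=[q_1,\ldots,q_n]$ orthogonal, and write $Q_{(r)}=[q_1,\ldots,q_r]$ and $\Lambda_r=\mathrm{Diag}(\lambda_1,\ldots,\lambda_r)$. We put

$$B=\mu I_n-A,\qquad b_i=\mu-\lambda_i,\qquad D=\mu I_r-\Lambda_r,\qquad a=\|D\|_{\mathrm F},$$

and $\lambda_{n+1}=+\infty$. When $\mu>\lambda_r$ and $t\ge0$, we define

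$$\mathcal M(t)=\Big\{U\big(\tfrac ta D\big)^{1/2}V^{\mathrm T}:\ U\in\mathbb R^{n\times r},\ V\in\mathbb R^{r\times r},\ AU=U\Lambda_r,\ U^{\mathrm T}U=V^{\mathrm T}V=I_r\Big\}.$$

This set is nonempty, since $U=Q_{(r)}$ is allowed. Finally, $X\ne0$ is a stationary point of (1.1) exactly when

$$BX=sXX^{\mathrm T}X,\qquad\text{where } s=\theta\|X^{\mathrm T}X\|_{\mathrm F}^{(\beta-4)/2}>0. \tag{1.2}$$

## 2 Variational Principles via a Triangular Form

### 2.1 Global Minimizers of the β-Order Model

The following lemma pairs the columns of an arbitrary matrix with the $r$ smallest eigenvalues.

**Lemma 2.1.** *For every $X\in\mathbb R^{n\times r}$ there is an orthogonal $V\in\mathbb R^{r\times r}$ such that the columns of $Y=XV$ satisfy*

$$y_j^{\mathrm T}By_j\le b_j\|y_j\|^2,\qquad j=1,\ldots,r. \tag{2.1}$$

*Equality holds for the index $j$ if and only if $Ay_j=\lambda_jy_j$.*

*Proof.* Take a QR factorization $X^{\mathrm T}Q_{(r)}=VR$, which exists for every square matrix, singular or not. Then $Q_{(r)}^{\mathrm T}Y=R^{\mathrm T}$ is lower triangular, that is, $q_i^{\mathrm T}y_j=0$ for $i<j$. Hence

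$$b_j\|y_j\|^2-y_j^{\mathrm T}By_j=\sum_{i=j}^n(\lambda_i-\lambda_j)(q_i^{\mathrm T}y_j)^2\ge0 .$$

The sum vanishes exactly when $(\lambda_i-\lambda_j)q_i^{\mathrm T}y_j=0$ for all $i$, which means $Ay_j=\lambda_jy_j$. □

We can now prove the main theorem [7, Theorem 2.2].

**Theorem 2.2.** *Let $\beta>2$ and $\theta>0$. Model (1.1) has a stationary point of rank $r$ if and only if $\mu>\lambda_r$. In that case, put*

$$c=(a/\theta)^{\frac2{\beta-2}}=\theta^{-\frac2{\beta-2}}\Big(\sum\nolimits_{i=1}^r(\mu-\lambda_i)^2\Big)^{\frac1{\beta-2}}.$$

*The global minimizers are exactly the elements of $\mathcal M(c)$, namely the matrices*

$$X^*=U\Big[c^{\frac{4-\beta}2}\theta^{-1}(\mu I_r-\Lambda_r)\Big]^{1/2}V^{\mathrm T}, \tag{2.2}$$

*where the columns of $U$ are orthonormal eigenvectors of $A$ for $\lambda_1,\ldots,\lambda_r$ and $V$ is orthogonal. They satisfy $\|(X^*)^{\mathrm T}X^*\|_{\mathrm F}=c$, and the global minimum is*

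$$-\frac{\beta-2}{2\beta}\,ac=-\frac{\theta^{-\frac2{\beta-2}}(\beta-2)}{2\beta}\Big(\sum\nolimits_{i=1}^r(\mu-\lambda_i)^2\Big)^{\frac{\beta}{2(\beta-2)}}. \tag{2.3}$$

*Proof.* Suppose $\mu>\lambda_r$, so that $D$ is positive definite. Given any $X$, take $Y=XV$ from Lemma 2.1 and put $t=\|X^{\mathrm T}X\|_{\mathrm F}=\|Y^{\mathrm T}Y\|_{\mathrm F}$. By (2.1) and the Cauchy–Schwarz inequality,

$$\mathrm{tr}(X^{\mathrm T}BX)=\sum_{j=1}^r y_j^{\mathrm T}By_j\ \le\ \mathrm{tr}(D\,Y^{\mathrm T}Y)\ \le\ at. \tag{2.4}$$

The first inequality is an equality only if $AY=Y\Lambda_r$, and the second only if $Y^{\mathrm T}Y=\frac taD$. Together these conditions give $X\in\mathcal M(t)$: for $t>0$ take $U=Y(\frac taD)^{-1/2}$, and for $t=0$ we have $X=0$. Conversely, every $X\in\mathcal M(t)$ has $\|X^{\mathrm T}X\|_{\mathrm F}=t$ and $\mathrm{tr}(X^{\mathrm T}BX)=\frac ta\mathrm{tr}(D^2)=at$. Therefore

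$$P(X)\ \ge\ \varphi(t):=\frac\theta\beta t^{\beta/2}-\frac a2t,\qquad\text{with equality if and only if } X\in\mathcal M(t).$$

The derivative $\varphi'(t)=\frac12(\theta t^{(\beta-2)/2}-a)$ is negative for $t<c$ and positive for $t>c$. So the minimum of $P$ is $\varphi(c)$, and it is attained exactly on $\mathcal M(c)$. Substituting $a=\theta c^{(\beta-2)/2}$ gives (2.2) and (2.3). These minimizers are stationary points of rank $r$.

Now let $\mu$ be arbitrary, and let $X$ be a stationary point of rank $r$. With $Y=XV$ from Lemma 2.1, equation (1.2) gives $By_r=sXX^{\mathrm T}y_r$. Since $y_r$ is a nonzero vector in the range of $X$, we have $X^{\mathrm T}y_r\neq0$. Thus

$$0<s\|X^{\mathrm T}y_r\|^2=y_r^{\mathrm T}By_r\le(\mu-\lambda_r)\|y_r\|^2,$$

and $\mu>\lambda_r$. □

We add two remarks on the statement.

Firstly, formula (2.2) is written in [7] with $Q_{(r)}$ in place of $U$. The matrices $U$ are precisely the matrices $Q_{(r)}$ arising from all ordered eigendecompositions of $A$. If $\lambda_r<\lambda_{r+1}$, one fixed $Q$ suffices: then $U=Q_{(r)}W$ for an orthogonal $W$ commuting with $\Lambda_r$, and $W$ can be absorbed into $V$. If $\lambda_r=\lambda_{r+1}$, the choice of $Q$ must be left free. For example, with $A=0$, $n=2$, $r=1$ and $\mu=1$, the minimizers fill a circle.

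Secondly, the proof also covers smaller shifts. If $\lambda_1<\mu\le\lambda_r$, redefine $D$ as $\mathrm{Diag}(\max\{b_j,0\})_{j\le r}$, and redefine $a$, $c$ and $\mathcal M(t)$ accordingly. Then (2.4) still holds, and equality forces $y_j=0$ whenever $b_j\le0$. Normalizing the other columns and completing them to a matrix $U$ shows that the set of minimizers is again $\mathcal M(c)$. If $\mu\le\lambda_1$, then $P(X)>0$ for $X\neq0$, so zero is the only minimizer.

### 2.2 Saddle Points of the β-Order Model

For completeness, we prove the companion result [7, Theorem 2.3]. As in [7], a saddle point is a stationary point at which the Hessian is indefinite. The test directions below are of the kind used there, but a single perturbation of the shortest column replaces the case distinction and the formula for the full Hessian.

**Theorem 2.3.** *Let $\beta>2$, $\theta>0$ and $\mu>\lambda_r$. Then each nonzero stationary point of (1.1) is a global minimizer or a saddle point. If also $\mu\le\lambda_{r+1}$, each stationary point of rank $r$ is a global minimizer.*

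*Proof.* Let $X\ne0$ be stationary, of rank $p$, and put $t=\|X^{\mathrm T}X\|_{\mathrm F}$. Since $P$ is invariant under $X\mapsto XV$ for orthogonal $V$, we may assume that

$$sX^{\mathrm T}X=\mathrm{Diag}(d_1,\ldots,d_r),\qquad d_1\ge\cdots\ge d_r\ge0 .$$

Then (1.2) reads $Bx_j=d_jx_j$. Complete the nonzero columns $x_1,\ldots,x_p$ to an orthogonal eigenbasis of $B$ by adding unit vectors.

Suppose that an added vector $u$ has eigenvalue $b>d_r$. Replacing $x_r$ by $x_r+\varepsilon u$ changes $X^{\mathrm T}X$ only by adding $\varepsilon^2$ to its last diagonal entry, and it adds $b\varepsilon^2$ to $\mathrm{tr}(X^{\mathrm T}BX)$. Hence $P$ changes by

$$\tfrac12(d_r-b)\varepsilon^2+O(\varepsilon^4),$$

so the curvature in this direction is negative. On the other hand, (1.2) gives $\mathrm{tr}(X^{\mathrm T}BX)=\theta t^{\beta/2}$. The second derivative of $\tau\mapsto P(\tau X)$ at $\tau=1$ is therefore $(\beta-2)\theta t^{\beta/2}>0$. Thus $X$ is a saddle point.

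Otherwise, all added vectors have eigenvalue at most $d_r$. Then $p=r$, since $p<r$ would give $d_r=0$ and leave $B$ with only $p$ positive eigenvalues, contrary to $b_r>0$. Hence $d_1,\ldots,d_r$ are the $r$ largest eigenvalues of $B$, so that $sX^{\mathrm T}X=D$ and $AX=X\Lambda_r$. Taking norms gives $a=st=\theta t^{(\beta-2)/2}$, so $t=c$ and $X\in\mathcal M(c)$. By Theorem 2.2, $X$ is a global minimizer.

Finally, if $\mu\le\lambda_{r+1}$ and $p=r$, then $d_1,\ldots,d_r$ exhaust the positive eigenvalues of $B$, and only the second case can occur. □

### 2.3 General Model

Jiang, Cui and Dai also consider the objective

$$G(X)=\Phi\Big(\tfrac12\|X^{\mathrm T}X\|_{\mathrm F}\Big)+\Psi\Big(\tfrac12\mathrm{tr}\big(X^{\mathrm T}(A-\mu I_n)X\big)\Big).$$

Inequality (2.4) reduces its minimization to one variable, with no smoothness assumption.

**Theorem 2.4.** *Let $\mu>\lambda_r$, let $\Phi:[0,+\infty)\to\mathbb R$ be arbitrary, and let $\Psi:\mathbb R\to\mathbb R$ be strictly increasing. Put $g(t)=\Phi(t/2)+\Psi(-at/2)$ for $t\ge0$. Then $\inf G=\inf g$, and the set of global minimizers of $G$ is the union of the sets $\mathcal M(t)$ over the global minimizers $t$ of $g$.*

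*Proof.* Let $t=\|X^{\mathrm T}X\|_{\mathrm F}$. By (2.4) and its equality case, $G(X)\ge g(t)$, with equality if and only if $X\in\mathcal M(t)$. Every $\mathcal M(t)$ is nonempty, and both claims follow. □

When $g$ has a unique global minimizer $w>0$, this yields the formulas of [7, Theorem 2.8] for the minimizers and the minimum. Our hypotheses differ from those of [7], where $w$ is specified as a critical point of $g$. A unique critical point need not be a minimizer. For $\Phi(y)=y$ and $\Psi(z)=z^3$, the function $g(t)=t/2-a^3t^3/8$ has exactly one positive critical point and is unbounded below.

## 3 Discussions and Conclusions

The proof of Theorem 2.2 rests on the chain (2.4). Its first inequality is the Rayleigh bound applied column by column, and its second is the Cauchy–Schwarz inequality. Their equality cases supply, respectively, the eigenvector equations and the orthogonality and lengths of the columns. Besides the eigendecomposition of $A$, which is needed to state the theorem, the only matrix factorization used is QR.

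Compared with the stationary point route, the proof needs no singular value decomposition, no classification of stationary points and no prior existence argument. Compared with the low-rank approximation route, it needs none of the theorems of Eckart–Young, von Neumann or Fan, nor their equality cases. The step that those theorems would perform is carried out in full in Lemma 2.1 and (2.4).
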